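\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Proof of Correct Time Constant Estimation in Composite Adaptive Platooning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle in a platoon can learn its powertrain time constant while following its predecessor. For the third-order linear vehicle model, Wen, Baldi, Wang, Yu and Liu gave a composite adaptive law that tracks a reference model with no excitation assumption, and identifies the time constant under finite excitation. Their analysis relies on Barbalat's lemma and on a positivity result from the literature. This note proves their theorem with neither. The key observation is that the estimate never moves unless the stored information becomes positive at some time. In either case, a scalar differential inequality completes the proof. The argument also gives exponential tracking along every trajectory, even for unbounded, locally integrable predecessor inputs. It requires the filtered acceleration derivative to start from zero, a condition that the original proof uses tacitly. The original design meets it exactly when the follower's initial acceleration is zero; otherwise, it is enforced by changing one initial value in a filter. A counterexample shows that both conclusions can fail without it.
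\end{abstract}

\begin{IEEEkeywords}
Longitudinal platooning, composite adaptive control, finite excitation, exponential tracking.
\end{IEEEkeywords}

\section{Introduction}
An automated vehicle in a platoon must keep a prescribed distance from its predecessor, however the latter drives. The feedback that achieves this depends on the powertrain time constant, which is rarely known. Adaptive protocols estimate it online, and their analysis must answer two questions: whether the vehicle attains the desired behavior, and whether the estimate attains the true value.

\subsection{Related work on adaptive platooning}
Model Reference Adaptive Control (MRAC) lets each vehicle track a virtual vehicle whose spacing error is decoupled from the motion of the predecessor \cite{liu}. In the formulation of \cite{wenCL}, the time constant is the only estimated parameter. Concurrent learning recovers it there from one nonzero data sample, but needs the derivative of the acceleration.

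Wen, Baldi, Wang, Yu and Liu \cite{wen} removed this measurement through a Composite MRAC (C-MRAC) design. Their main result \cite[Theorem 2]{wen} gives asymptotic tracking for bounded predecessor inputs, and correct estimation under Finite Excitation (FE). Tracking is obtained by appeal to the usual argument based on Barbalat's lemma, which is written out for standard MRAC in \cite[Theorem 1]{wenCL}. Estimation uses a positivity result from \cite{cho}. We know of no other proof of the theorem.

\subsection{Related work on convergence with little excitation}
Concurrent learning \cite{chowdhary}, its integral version \cite{parikh}, and composite adaptation \cite{cho} all retain past information, so that excitation need not persist. The mechanism used in \cite{wen} to retain it comes from \cite{cho}.

Exponential tracking is possible even when the parameters are not identified \cite{glush,shen}. The work closest to our argument is that of Shen, Wang, Wen and L\"u \cite{shen}. For a different adaptive law and a known input matrix, they show that the unexcited component of the parameter error is constant, and they leave it out of the Lyapunov function. We use this principle in scalar form. An extra step is needed because, in \cite{wen}, the memory records the regressor only after multiplication by the estimate, which is allowed to vanish.

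\subsection{Contribution of this note}
We give a short, self-contained proof of \cite[Theorem 2]{wen}. It assumes that the filtered acceleration derivative starts from zero, which is equivalent to the identity \cite[Eq.~(25)]{wen} on which that theorem is built.
\begin{itemize}
\item[1)] The proof uses neither Barbalat's lemma nor the uniform signal bounds and $\mathcal L_2$ estimate needed to apply it. It imports no result on excitation.
\item[2)] The conclusion is stronger. Tracking is exponential along every trajectory, with or without FE, and the predecessor input need only be locally integrable.
\item[3)] The condition on the filter cannot be dropped. With the zero filter states of \cite{wen} and a nonzero initial acceleration, both tracking and estimation can fail.
\end{itemize}

Section II sets up the problem. Section III contains the design, the theorem and its proof. Section IV gives the counterexample, on which the proof does not depend, and Section V concludes.

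{\it Notations}: For symmetric matrices, $Q\ge P$ means that $Q-P$ is positive semidefinite, and $\lambda_{\min}$, $\lambda_{\max}$ are the extreme eigenvalues. The Euclidean norm is $\Vert\cdot\Vert$. Signals are defined for $t\ge t_0$, and $y\equiv0$ means that $y$ vanishes for all such $t$. Solutions of differential equations are locally absolutely continuous.

\section{Control Problem Statement}
We keep the model and symbols of \cite{wen}. The position, velocity and acceleration of a predecessor $p$ and a follower $f$ obey
\begin{equation}\label{vehicles}
\dot s_i=v_i,\quad \dot v_i=a_i,\quad \tau_i\dot a_i=-a_i+u_i,\quad i\in\{p,f\},
\end{equation}
with unknown $\tau_p,\tau_f>0$. Given a time headway $h>0$, let $e_f=s_p-s_f-hv_f$ be the spacing error and $\nu_f=v_p-v_f$ the relative velocity, so that
\begin{equation}\label{kinematics}
\dot e_f=\nu_f-ha_f,\qquad \dot\nu_f=a_p-a_f.
\end{equation}
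The state of the pair is $x=[e_f\ \ \nu_f\ \ a_f]^\top$.

\subsection{Reference Model and Adaptive Controller}
Choose $\theta_1,\theta_2,\tau_{\bar f}>0$, and let $K=[K_1\ K_2\ K_3]$ with
\begin{equation*}
K_1=\theta_1/\tau_{\bar f},\quad K_2=\theta_2/\tau_{\bar f},\quad K_3=-h^{-1}-hK_2.
\end{equation*}
The reference model is $\dot{\bar x}=\bar A\bar x+\bar Ga_p$, where
\begin{equation}\label{reference}
\bar A=\begin{bmatrix}0&1&-h\\0&0&-1\\K_1&K_2&K_3\end{bmatrix},\qquad
\bar G=\begin{bmatrix}0\\1\\h^{-1}\end{bmatrix}.
\end{equation}
The matrix $\bar A$ is Hurwitz, since its characteristic polynomial is $(s+h^{-1})(s^2+hK_2s+hK_1)$. Fix $Q=Q^\top>0$ and let $P=P^\top>0$ solve $\bar A^\top P+P\bar A=-Q$. Put $\lambda=\lambda_{\min}(Q)/\lambda_{\max}(P)$, so that $Q\ge\lambda P$.

With an estimate $\hat\tau_f$ of $\tau_f$, the follower applies
\begin{equation}\label{controller}
u_f=a_f+\hat\tau_f\phi,\qquad \phi=Kx+h^{-1}a_p.
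\end{equation}
By (\ref{vehicles}), this gives
\begin{equation}\label{jerk}
\tau_f\dot a_f=\hat\tau_f\phi.
\end{equation}
Write $\tilde x=x-\bar x$, $\tilde\tau_f=\hat\tau_f-\tau_f$ and $\tilde B=[0\ 0\ 1]^\top$. Then $\dot a_f=\phi+\tau_f^{-1}\tilde\tau_f\phi$, and (\ref{kinematics})--(\ref{reference}) yield
\begin{equation}\label{error}
\dot{\tilde x}=\bar A\tilde x+\tau_f^{-1}\tilde B\tilde\tau_f\phi.
\end{equation}

\subsection{Control Problem}
\begin{definition}[Finite Excitation \cite{cho,wen}]
A scalar signal $\chi$ satisfies FE if $\int_{t_s}^{t_e}\chi^2(\ell)\,d\ell>0$ for some $t_e>t_s\ge t_0$.
\end{definition}

\textbf{Control Problem:} Using only the measurements in (\ref{controller}), update $\hat\tau_f$ so that $\tilde x(t)\to0$ with no excitation assumption, and $\tilde\tau_f(t)\to0$ under an FE condition. \hfill$\diamond$

\section{Composite Adaptive Platooning}
We recall the design of \cite{wen}, prove its convergence, and then compare the two analyses.

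\subsection{Composite Design and Its Convergence}
For $\kappa>0$, introduce the filters
\begin{equation}\label{filters}
\kappa\dot\xi=\hat\tau_f\phi-\xi,\qquad \kappa\dot\eta=\chi,\qquad \chi\triangleq\kappa^{-1}a_f-\eta.
\end{equation}
Since $\kappa\dot\chi=\dot a_f-\chi$, the signal $\chi$ is a filtered acceleration derivative. The filters start from
\begin{equation}\label{init}
\xi(t_0)=0,\qquad \chi(t_0)=0,
\end{equation}
that is, $\eta(t_0)=a_f(t_0)/\kappa$. Information is accumulated in the scalars
\begin{equation}\label{memory}
\dot\Omega=-k\Omega+\chi^2,\qquad \dot M=-kM+\chi\xi,
\end{equation}
with $\Omega(t_0)=M(t_0)=0$. The forgetting factor $k(t)$ is measurable, bounded and nonnegative. It may be a prescribed function of time, or the feedback $k=k_L+(k_U-k_L)\tanh(\theta|\dot\xi|)$ suggested in \cite{wen}, with $\theta>0$ and $k_U>k_L\ge0$.

Let $t_a$ be the last instant at which $\Omega$ attains its maximum over $[t_0,t]$, and set
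\begin{equation*}
\Omega_a(t)=\Omega(t_a)=\max_{\ell\in[t_0,t]}\Omega(\ell),\qquad M_a(t)=M(t_a).
\end{equation*}
For gains $\gamma,\gamma_{\rm C}>0$, the adaptive law is
\begin{equation}\label{law}
\dot{\hat\tau}_f=-\gamma\tilde B^\top P\tilde x\,\phi-\gamma_{\rm C}(\Omega_a\hat\tau_f-M_a).
\end{equation}

\begin{remark}[Initialization]
In \cite{wen}, $\xi(t_0)=\eta(t_0)=0$. This agrees with (\ref{init}) exactly when $a_f(t_0)=0$, as in \cite[Table I]{wen}. It is also exactly the case in which the identity $\xi=\tau_f\chi$, stated in \cite[Eq.~(25)]{wen} and used in the proof there, is true. Section IV treats $\eta(t_0)=0$ with $a_f(t_0)\ne0$.
\end{remark}

\begin{theorem}\label{main}
Apply the controller (\ref{controller}) and the adaptation (\ref{filters})--(\ref{law}), initialized as in (\ref{init}), to the vehicles (\ref{vehicles}). Let $\tau_p,\tau_f>0$, $\bar x(t_0)$, $\hat\tau_f(t_0)$ and the initial vehicle states be arbitrary, and let $u_p$ be locally integrable (for instance, bounded). Then $\tilde x(t)\to0$ exponentially. If $\chi$ satisfies FE, then also $\hat\tau_f(t)\to\tau_f$ exponentially. The constants in these exponential bounds may depend on the trajectory.
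\end{theorem}

\begin{proof}
By (\ref{jerk}), (\ref{filters}) and (\ref{memory}),
\begin{align}
\kappa\tfrac{d}{dt}(\xi-\tau_f\chi)&=-(\xi-\tau_f\chi),\label{mismatch}\\
\tfrac{d}{dt}(M-\tau_f\Omega)&=-k(M-\tau_f\Omega)+\chi(\xi-\tau_f\chi).\nonumber
\end{align}
Both differences start from zero. Hence $\xi=\tau_f\chi$ and $M=\tau_f\Omega$, and (\ref{law}) becomes
\begin{equation}\label{errorlaw}
\dot{\hat\tau}_f=-\gamma\tilde B^\top P\tilde x\,\phi-\gamma_{\rm C}\Omega_a\tilde\tau_f.
\end{equation}
Let $W=\tilde x^\top P\tilde x$ and $E=\tilde\tau_f^2/(\gamma\tau_f)$. The cross terms from (\ref{error}) and (\ref{errorlaw}) cancel, leaving
\begin{equation}\label{energy}
\dot W+\dot E=-\tilde x^\top Q\tilde x-2\gamma_{\rm C}\Omega_aE\le-\lambda W-2\gamma_{\rm C}\Omega_aE.
\end{equation}

\emph{Case 1: $\Omega(t_1)>0$ for some $t_1$.} For $t\ge t_1$ we have $\Omega_a(t)\ge\Omega(t_1)$. By (\ref{energy}), $W+E$ then decays exponentially, with rate at least $\min\{\lambda,2\gamma_{\rm C}\Omega(t_1)\}$. Both conclusions follow.

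\emph{Case 2: $\Omega(t)\le0$ for all $t$.} Then $\Omega_a\equiv0$ and $\dot\Omega\ge\chi^2$, so $\int_{t_0}^t\chi^2\,d\ell\le\Omega(t)\le0$. Thus $\chi\equiv0$: FE fails, and only tracking has to be shown. Now $\xi=\tau_f\chi\equiv0$, so (\ref{filters}) gives $\hat\tau_f\phi\equiv0$. Multiplying (\ref{errorlaw}) by $\hat\tau_f$, we get
\begin{equation}\label{frozen}
\hat\tau_f\dot{\hat\tau}_f=-\gamma\tilde B^\top P\tilde x\,(\hat\tau_f\phi)=0.
\end{equation}
So $\hat\tau_f^2$ is constant and, by continuity, so is $\hat\tau_f$. Therefore $\dot E=0$, and (\ref{energy}) reads $\dot W\le-\lambda W$.
\end{proof}

The proof also shows that FE is necessary for any learning to occur. Without it, $\chi\equiv0$ and $\Omega\equiv0$, so Case 2 applies and the estimate keeps its initial value. On the other hand, $\hat\tau_f(t_0)\phi(t_0)\neq0$ rules out Case 2, and thus certifies at start-up that the estimate will converge to $\tau_f$.

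\begin{remark}[Existence of solutions]
Existence on $[t_0,\infty)$ is implicit in \cite{wen}, and is routine to check. The identity $M=\tau_f\Omega$ was derived without using the adaptive law, so (\ref{law}) and (\ref{errorlaw}) define the same solutions. In the latter form, the running maximum $\Omega_a$ is $1$-Lipschitz in $\Omega$ for the supremum norm, and all other terms are locally Lipschitz in the state. Picard iteration thus gives a unique maximal solution. On a finite interval of existence, $a_p$ and $\bar x$ are bounded, (\ref{energy}) bounds $\tilde x$ and $\hat\tau_f$, and (\ref{filters}), (\ref{memory}) are linear equations with bounded coefficients and inputs. Hence there is no finite escape time.
\end{remark}

\subsection{Comparison with Existing Analyses}
\subsubsection{The original proof}
The function $(W+E)/2$, its derivative, and the decay argument in Case 1 come from \cite{wen}. The saving lies in the remaining steps. To obtain tracking from Barbalat's lemma, one passes a bound on $[t_0,\infty)$ from $u_p$ to $a_p$, $\bar x$, $x$, $\phi$ and $\dot{\tilde x}$ in turn, and integrates (\ref{energy}) to get $\tilde x\in\mathcal L_2$. Identity (\ref{frozen}) replaces this whole argument, which is why $u_p$ may be unbounded. Moreover, \cite{wen} quotes from \cite{cho} that FE makes $\Omega_a$ positive. Here the first line of Case 2 both proves this fact and leads to (\ref{frozen}). The explicit solutions of (\ref{memory}) are not needed either.

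\subsubsection{The excited-subspace analysis}
In \cite{shen}, the information matrix is built from the regressor of the error dynamics itself, so an unexcited parameter error has no effect on the state. Here, zero information gives only $\hat\tau_f\phi\equiv0$, whereas the input of (\ref{error}) is $\tilde\tau_f\phi$. Multiplying the adaptive law by $\hat\tau_f$ makes it unnecessary to show that this input vanishes, or to keep the estimate away from zero.

\section{Role of the Filter Initialization}
We now show that neither conclusion of \cite[Theorem 2]{wen} extends to arbitrary initial accelerations if $\eta(t_0)=0$ is kept.

\begin{proposition}
Replace (\ref{init}) by $\xi(t_0)=\eta(t_0)=0$. There exist parameters, initial states with $a_f(t_0)=1$, and a bounded $u_p$ such that $\chi$ satisfies FE, but neither $\tilde x$ nor $\tilde\tau_f$ tends to zero.
\end{proposition}

\begin{proof}
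Take $t_0=0$, $\tau_f=\hat\tau_f(0)=\kappa=1$, $k\equiv1$, $\gamma_{\rm C}=4\lambda$ and $T=\ln4$. Let $\rho$ be smooth, zero on $[0,T]$, and equal to $\sin t$ for $t\ge T+1$. Choose $\gamma$ large and $\varepsilon>0$ small, so that
\begin{equation}\label{small}
\Vert K\Vert\,(\gamma\lambda_{\min}(P))^{-1/2}+\varepsilon\sup|\dot\rho|\le1/16.
\end{equation}
Put $r=1+\varepsilon\rho$ and $a_p=r+h\dot r$, which corresponds to the bounded input $u_p=a_p+\tau_p\dot a_p$. Let $x(0)=\bar x(0)=[0\ h\ 1]^\top$. Substitution in the reference model, (\ref{controller}) and (\ref{mismatch}) gives
\begin{equation*}
\bar x=[0\ \ hr\ \ r]^\top,\qquad \phi=K\tilde x+\dot r,\qquad \chi=\xi+e^{-t}.
\end{equation*}

On $[0,T]$, equation (\ref{error}) is linear and homogeneous in $\tilde x$. Hence $\tilde x$, $\phi$, $\xi$ and $M$ vanish there, and $\chi=e^{-t}$, so FE holds. Also, $\Omega=e^{-t}-e^{-2t}$ peaks at $\Omega(\ln2)=1/4$ and falls to $\Omega(T)=3/16$. Since $\dot{\hat\tau}_f=-\gamma_{\rm C}\Omega_a\hat\tau_f$ on this interval, $\hat\tau_f(T)\in(0,1]$. Thus $V=W+E$ satisfies $V(T)\le1/\gamma$.

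After $T$, and as long as $\Omega<1/4$, we have $\Omega_a=1/4$ and $M_a=0$, so that
\begin{equation}\label{leak}
\dot{\hat\tau}_f=-\gamma\tilde B^\top P\tilde x\,\phi-\lambda\hat\tau_f.
\end{equation}
Using $2\tilde\tau_f\hat\tau_f=\tilde\tau_f^2+\hat\tau_f^2-1\ge\tilde\tau_f^2-1$, we obtain
\begin{equation*}
\dot V\le-\lambda W-2\lambda\tilde\tau_f\hat\tau_f/\gamma\le-\lambda(V-1/\gamma).
\end{equation*}
Hence $V\le1/\gamma$, which gives $|\hat\tau_f|\le2$ and, by (\ref{small}), $|\phi|\le1/16$. It follows that $|\xi|\le1/8$ and $\chi^2\le(1/8+1/4)^2<3/16$, so $\Omega\le3/16$. Therefore $\Omega$ never returns to $1/4$, and (\ref{leak}) and these bounds hold for all $t\ge T$.

Suppose that $\tilde x\to0$. Then $\hat\tau_f\to0$ by (\ref{leak}), and $\dot a_f\to0$ by (\ref{jerk}), so $a_f(t+\pi)-a_f(t)\to0$. This contradicts $a_f-r\to0$, because $r(t+\pi)-r(t)=-2\varepsilon\sin t$ for large $t$. Finally, if $\tilde\tau_f\to0$, then (\ref{error}) is a Hurwitz system with vanishing input. This gives $\tilde x\to0$, which has just been excluded.
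\end{proof}

\section{Conclusions}
When the filters start as in (\ref{init}), the convergence of the composite platooning protocol of \cite{wen} reduces to one alternative. Either some information is stored and both errors decay, or none is stored, the estimate is constant, and the tracking error decays alone. This gives exponential tracking along each trajectory without Barbalat's lemma. The required initialization uses only the measured acceleration, and it cannot be omitted in general. The alternative relies on there being a single unknown parameter. Vehicle models with several parameters can be partially excited, and the subspace approach of \cite{shen} is a natural starting point for them.

\end{document}
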